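# The critical step size in the split common null point problem and the geometry of the target space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the viscosity scheme of Suantai et al. for the split common null point problem from a Hilbert space into a uniformly convex and smooth Banach space $F$. We allow the step size to reach $2/\|T\|^2$ and the averaging weight to reach $0$, and we denote by $\varepsilon_n$ the distance of the parameters from this critical pair. Suppose that the metric resolvent has a constant parameter and that the viscosity weights satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\alpha_{n+1}/\alpha_n\to1$. We prove that strong convergence persists whenever $\dim F\le3$. For every $p\in(1,\infty)\setminus\{2\}$, however, we construct a uniquely solvable problem from $\mathbb R^3$ into $\ell_p^4$ on which the scheme diverges for an open set of initial points whenever $\varepsilon_n=O(\alpha_n)$. The problem is linear unless $p=4$. The order is sharp, because $\varepsilon_n/\alpha_n\to\infty$ ensures convergence for every $F$. The same failure occurs in $L_2([0,1];E)$ for every uniformly convex and smooth space $E$ that is not a Hilbert space.

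**MSC:** 47H05; 47J25; 46B20; 46C15.

**Keywords:** split common null point problem; viscosity approximation; metric resolvent; counterexample; characterization of Hilbert spaces.

## 1. Introduction

Let $H$ be a real Hilbert space, let $F$ be a uniformly convex and smooth real Banach space with duality mapping $J_F$, and let $T:H\to F$ be a nonzero bounded linear operator. Given maximal monotone operators $A:H\to2^H$ and $B:F\to2^{F^*}$, the split common null point problem asks for a point of

$$\Omega=A^{-1}0\cap T^{-1}(B^{-1}0).\tag{1.1}$$

We call $F$ the *target* and always assume that $\Omega\neq\varnothing$. For Hilbert targets the problem was introduced by Byrne et al. [5]. It contains the split feasibility problem, for which Byrne [4] designed the CQ algorithm.

In 2015, Alsulami and Takahashi [2] carried the CQ algorithm over to Banach targets. Alofi et al. [1] then solved (1.1) by an iteration of Halpern's type [7]. In 2017, Suantai et al. [13] replaced the anchor by a contraction $f:H\to H$, as in Moudafi's viscosity method [9], and arrived at

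$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nJ_{\lambda_n}\big(I-\lambda_nT^*J_F(I-Q_{\mu_n})T\big)x_n.\tag{1.2}$$

Here $J_\lambda$ is the resolvent of $A$, $Q_\mu$ is the metric resolvent of $B$, and $\alpha_n+\beta_n+\gamma_n=1$. The last relation is implicit in [13].

**Theorem 1.1** ([13]). *Let $\alpha_n,\beta_n,\gamma_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Suppose that*

$$0<a\le\lambda_n\|T\|^2\le b<2,\qquad 0<c\le\gamma_n\le d<1,\qquad \mu_n\ge k>0.$$

*Then every sequence generated by (1.2) converges strongly to the point $z_0=P_\Omega f(z_0)$.*

For Hilbert targets, convergence extends to the critical pair $\lambda_n\|T\|^2=2$, $\beta_n=0$. If $\mu_n$ is constant, the operator in (1.2) is then a fixed nonexpansive mapping, and the theorems of Wittmann [18] and Xu [20] apply. In particular, it suffices to add the condition $\alpha_{n+1}/\alpha_n\to1$. Some such regularity is needed [15].

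The critical pair is of independent interest. For $A=0$ and $T=I$ it gives Halpern's iteration for the reflected resolvent, which with suitable weights has an optimal residual bound [8, 10].

For Banach targets the operator in (1.2) is only quasi-nonexpansive, so these theorems do not apply. Tang [17] developed an inertial variant that does not require knowledge of $\|T\|$. Sulaver [14] recently found sharp thresholds in Hilbert spaces at the other end of the parameter range, where step sizes or resolvent parameters vanish. We know of no earlier result that decides the critical case for a Banach target.

In this paper we show that the answer depends on the geometry of $F$. Throughout we assume

$$\begin{gathered}
\alpha_n\in(0,1),\quad\beta_n\ge0,\quad\alpha_n+\beta_n+\gamma_n=1,\quad\alpha_n\to0,\quad\textstyle\sum\alpha_n=\infty,\\
\inf\gamma_n>0,\quad\inf\mu_n>0,\quad\inf\lambda_n>0,\quad\lambda_n\|T\|^2\le2,
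\end{gathered}\tag{1.3}$$

and we put

$$\varepsilon_n=\beta_n+2-\lambda_n\|T\|^2.\tag{1.4}$$

Suppose that $\mu_n$ is constant, that $\alpha_{n+1}/\alpha_n\to1$, and that $\varepsilon_n/\alpha_n$ has a limit $L\in[0,\infty]$. We prove that (1.2) solves all problems with target $\ell_p^m$, $1<p<\infty$, **if and only if $L=\infty$, or $p=2$, or $m\le3$** (Theorem 3.5). When $L<\infty$, it solves all problems with target $L_2([0,1];E)$, for $E$ uniformly convex and smooth, if and only if $E$ is a Hilbert space.

The sufficiency of $L=\infty$ follows from a familiar subsequence argument (compare [11, 14]), and the Hilbert case is essentially known. The main new points are the counterexamples and the convergence in low dimensions. For the latter we average over long blocks, in the tradition of Baillon [3] and Shioji and Takahashi [12]. The counterexamples rest on polygons whose vertices sum to zero while their images under the duality mapping do not. They require no oscillation of the parameters, and a single problem defeats every choice with the given constant $\mu$ and $\varepsilon_n=O(\alpha_n)$.

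## 2. Preliminaries and lemmas

In $H$ we use

$$\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle\tag{2.1}$$

and, for nonnegative $r,s,t$ with sum one,

$$\|rx+sy+tz\|^2\le r\|x\|^2+s\|y\|^2+t\|z\|^2-st\|y-z\|^2.\tag{2.2}$$

The duality mapping $J_F$ is the Gâteaux derivative of $\frac12\|\cdot\|^2$. It is bijective, strictly monotone and norm-to-weak continuous, and $J_F(tu)=tJ_Fu$ for all real $t$; see [16]. The metric resolvent $Q_\mu u$ is the unique $q\in F$ such that

$$J_F(u-q)\in\mu Bq.\tag{2.3}$$

The set $\Omega$ is closed and convex, and $z_0=P_\Omega f(z_0)$ satisfies

$$\langle f(z_0)-z_0,w-z_0\rangle\le0\qquad(w\in\Omega).\tag{2.4}$$

Replacing $T,A,B,\lambda_n$ by $T/\|T\|$, $A/\|T\|^2$, $\|T\|^{-1}B(\|T\|\,\cdot)$ and $\lambda_n\|T\|^2$ changes neither $\Omega$ nor (1.2). **We therefore assume $\|T\|=1$.** Then

$$0\le2-\gamma_n\lambda_n=2\alpha_n+2\beta_n+\gamma_n(2-\lambda_n)\le2\alpha_n+2\varepsilon_n.\tag{2.5}$$

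We identify the Euclidean plane with $\mathbb C$. All linear maps are real linear.

**Lemma 2.1** ([19]). *Let $s_n\ge0$ and $s_{n+1}\le(1-\delta_n)s_n+\delta_nr_n$, where $\delta_n\in[0,1]$ and $\sum\delta_n=\infty$. If $r\ge0$ and $\limsup r_n\le r$, then $\limsup s_n\le r$.*

The usual statement has $r=0$. The general one follows by applying it to $\max\{s_n-r,0\}$.

**Lemma 2.2.** *Let $X$ be a finite-dimensional subspace of $F$ and let $B:X\to2^{X^*}$ be maximal monotone. Put $\widetilde Bq=\{y\in F^*:y|_X\in Bq\}$ for $q\in X$, and $\widetilde Bq=\varnothing$ otherwise. Then $\widetilde B$ is maximal monotone. If $T(H)\subset X$, then $B$ and $\widetilde B$ give the same set $\Omega$ and the same iteration (1.2).*

*Proof.* Let $(q,y)$ be monotonically related to the graph of $\widetilde B$. The values of $\widetilde B$ are invariant under addition of $X^\perp$, so $q\in X$. Maximality of $B$ then gives $y|_X\in Bq$. The last assertion follows from (2.3), since $(J_Fu)|_X=J_Xu$ for $u\in X$. □

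**Lemma 2.3.** *Let $G:\mathbb R^m\to\mathbb R^m$ be continuous and positively homogeneous. If $x\ne hGx$ for all $x\ne0$ and all $h\in[0,2]$, then $I-hG$ is surjective for every $h\in[0,2]$.*

*Proof.* By homotopy, $I-hG$ has Brouwer degree one on the unit ball with respect to $0$. Its range therefore contains a neighbourhood of $0$. The range is also a cone. □

**Lemma 2.4.** *Let $V:\mathbb C\to F$ be linear, let $b\in F$, and put $\chi(t,s)=\|Ve^{it}+sb\|^2$. Suppose that $\chi(t,0)\le1$ for all $t$. Suppose also that, whenever $\chi(t_0,0)=1$, the function $\chi$ is $C^2$ near $(t_0,0)$ and*

$$\chi_{tt}(t_0,0)<0,\qquad\chi_s(t_0,0)=0.$$

*Then, for all sufficiently small $\delta>0$,*

$$\|Vw+\delta sb\|^2\le|w|^2+s^2\qquad(w\in\mathbb C,\ s\in\mathbb R).$$

*Proof.* Near such a point $(t_0,0)$, Taylor's formula gives constants $c,C,C'>0$ with

$$\chi(t,s)\le1-c(t-t_0)^2+C|s||t-t_0|+Cs^2\le1+C's^2.$$

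Near any other point $(t,0)$ we have $\chi<1$. By compactness, $\chi\le1+C''s^2$ for all $t$ and all small $|s|$. After enlarging $C''$, the triangle inequality gives the same bound for the remaining $s$. Homogeneity completes the proof. □

**Lemma 2.5.** *For $p>1$ let $\varphi(t)=\sum_{j=0}^2|\cos(t-2\pi j/3)|^p$. If $p\in\{2,4\}$, then $\varphi$ is constant. Otherwise its set of maximum points is $\frac\pi3\mathbb Z$ for $p\notin[2,4]$ and $\frac\pi6+\frac\pi3\mathbb Z$ for $2<p<4$, and $\varphi''<0$ at these points.*

*Proof.* The function is even and $\pi/3$-periodic. For $p=2,4$ it is a trigonometric polynomial of degree less than six, so it is constant. For $0<t<\pi/6$,

$$\varphi'(t)/p=-\sum_{s\in\{t,\ t-\pi/3,\ t+\pi/3\}}\tan s\,(\cos s)^p.$$

As a function of $p$, the right side is a nontrivial combination of three distinct exponentials. By Rolle's theorem it has at most two zeros, and these are $2$ and $4$. For every other $p$, the function $\varphi$ is thus strictly monotone on $[0,\pi/6]$. Finally,

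$$\varphi''(0)=-p2^{-p}(2^p-6p+8)$$

is negative for $p\notin[2,4]$, while for $2<p<4$ we have $\varphi''(\pi/6)=\frac23p(p-4)(\sqrt3/2)^p<0$. □

## 3. Main results

We begin with the cases in which Theorem 1.1 extends.

**Theorem 3.1.** *Assume (1.3). Every sequence generated by (1.2) converges strongly to $z_0=P_\Omega f(z_0)$ in each of the following situations.*

(I) *$\varepsilon_n/\alpha_n\to\infty$.*

(II) *$\mu_n\equiv\mu$, $\alpha_{n+1}/\alpha_n\to1$, and at least one of the following holds:*

- (a) *$F$ is a Hilbert space;*
- (b) *$T$ has dense range;*
- (c) *$B$ is the subdifferential of a proper lower semicontinuous convex function;*
- (d) *$T$ has rank at most two;*
- (e) *$\dim F\le3$.*

*Proof.* Put

$$q_n=Q_{\mu_n}Tx_n,\quad u_n=Tx_n-q_n,\quad y_n=J_Fu_n,\quad g_n=T^*y_n,$$

$$z_n=J_{\lambda_n}(x_n-\lambda_ng_n),\quad a_n=x_n-\lambda_ng_n-z_n,\quad m_n=\langle q_n-Tz_0,y_n\rangle.$$

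Then $a_n\in\lambda_nAz_n$, $y_n\in\mu_nBq_n$, $m_n\ge0$ and $\|g_n\|\le\|y_n\|$. Also $\langle x_n-z_0,g_n\rangle=\|y_n\|^2+m_n$, so $\|y_n\|\le\|x_n-z_0\|$.

Write $\Gamma_n=\|x_n-z_0\|^2$. Firm nonexpansiveness of $J_{\lambda_n}$ gives

$$\|z_n-z_0\|^2\le\Gamma_n-\|a_n\|^2-2\lambda_nm_n-\lambda_n(2-\lambda_n)\|y_n\|^2-\lambda_n^2(\|y_n\|^2-\|g_n\|^2).\tag{3.1}$$

Let $\alpha<1$ be a Lipschitz constant of $f$. By (3.1),

$$\|x_{n+1}-z_0\|\le(1-(1-\alpha)\alpha_n)\|x_n-z_0\|+\alpha_n\|f(z_0)-z_0\|.$$

Hence all the sequences above are bounded. Put $\sigma=1-\alpha^2$ and

$$t_n=2\langle f(z_0)-z_0,x_{n+1}-z_0\rangle,\qquad
\ell_n=\|a_n\|^2+m_n+(\|y_n\|^2-\|g_n\|^2)+\varepsilon_n\|y_n\|^2.$$

Splitting off $\alpha_n(f(z_0)-z_0)$ by (2.1) and then using (2.2), we get

$$\Gamma_{n+1}\le(\alpha_n\alpha^2+\beta_n)\Gamma_n+\gamma_n\|z_n-z_0\|^2-\beta_n\gamma_n\|x_n-z_n\|^2+\alpha_nt_n.$$

Moreover,

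$$\beta_n\|y_n\|^2\le\|y_n\|^2-\|g_n\|^2+2\lambda_n^{-2}\big(\beta_n\|x_n-z_n\|^2+\|a_n\|^2\big).$$

Together with (3.1) and (1.3), these inequalities give a constant $c_0>0$ such that

$$\Gamma_{n+1}\le(1-\sigma\alpha_n)\Gamma_n+\alpha_nt_n-c_0\ell_n.\tag{3.2}$$

**Case I.** By Lemma 2.1 it suffices to prove $\limsup(t_n-c_0\ell_n/\alpha_n)\le0$. Otherwise there are $\eta>0$ and a subsequence along which $t_n\ge\eta$, $\ell_n=O(\alpha_n)$ and $x_n\rightharpoonup w$.

Along this subsequence $a_n\to0$ and $\|y_n\|^2\le\ell_n/\varepsilon_n\to0$. Hence $z_n\rightharpoonup w$, $x_{n+1}\rightharpoonup w$ and $q_n\rightharpoonup Tw$. Maximal monotonicity gives $w\in\Omega$. This contradicts (2.4).

**Case II.** We claim that for every $\eta>0$ there is $N$ such that

$$n\ge N,\quad\sum_{i=n}^{n+N-1}\ell_i\le\frac1N\quad\Longrightarrow\quad\sum_{i=n}^{n+N-1}t_i\le N\eta.\tag{3.3}$$

Suppose not, and for each $N$ choose a block $I_N$ of length $N$ that violates (3.3). A bar denotes the average over $I_N$. The symbol $o(1)$ refers to $N\to\infty$ and is uniform in $n\in I_N$. Passing to a subsequence, we may assume $\bar x\rightharpoonup w$ and $\bar y\rightharpoonup y$. Then $2\langle f(z_0)-z_0,w-z_0\rangle\ge\eta$, so it is enough to show that $w\in\Omega$.

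On $I_N$, each of $a_n$, $m_n$, $\varepsilon_ny_n$ and $\|y_n\|^2-\|g_n\|^2$ is $o(1)$. We have

$$\|Tg_n\|\le\|u_n\|=\|y_n\|,\qquad\langle u_n+Tg_n,y_n\rangle=2\|y_n\|^2+o(1).$$

Uniform convexity gives the first relation below, and (2.5) gives the second:

$$u_n=Tg_n+o(1),\qquad x_{n+1}=x_n-2g_n+o(1).\tag{3.4}$$

Averaging (3.4), we obtain $\bar g\to0$ and $\bar u\to0$. Consequently $T^*y=0$, $\bar z\rightharpoonup w$ and $\bar q\rightharpoonup Tw$.

For $a\in Az$, averaging $\langle z_n-z,a_n/\lambda_n-a\rangle\ge0$ gives $\langle w-z,-a\rangle\ge0$. Hence $0\in Aw$. For $y'\in\mu Bq$ we have

$$0\le\langle q_n-q,y_n-y'\rangle=m_n+\langle Tz_0-q,y_n\rangle-\langle q_n-q,y'\rangle.$$

Averaging and using $T^*y=0$, we get $\langle Tw-q,y-y'\rangle\ge0$. Thus

$$y\in\mu B(Tw),\qquad T^*y=0.\tag{3.5}$$

It remains to deduce that $0\in B(Tw)$.

Under (a) we have $y_n=u_n$, so $y=0$. Under (b) the operator $T^*$ is injective, so again $y=0$. Under (c), write $B=\partial\phi$. Then (3.5) gives $\phi(Tz_0)\ge\phi(Tw)$, so $Tw$ minimizes $\phi$.

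Under (d) we may assume $Tw\ne Tz_0$. By (3.4), (3.5) and monotonicity,

$$0\le\langle q_n-Tw,y_n-y\rangle=-\langle w-z_0,g_n\rangle+o(1).$$

Since $\bar g\to0$, the average of $|\langle w-z_0,g_n\rangle|$ tends to zero. The subspace $Z=T^*(F^*)\cap\{w-z_0\}^\perp$ has codimension one in $T^*(F^*)$, so $\dim Z\le1$. The average of $\|g_n-P_Zg_n\|$ tends to zero, and hence so does that of $\|u_n-TP_Zg_n\|$.

Fix $q\in F$. The function $u\mapsto\langle q,J_Fu\rangle$ is continuous and bounded on bounded sets, and the points $TP_Zg_n$ lie in a compact set. Therefore the average of $\langle q,y_n-J_FTP_Zg_n\rangle$ tends to zero. But $J_FT$ is linear on $Z$, because $\dim Z\le1$. Thus

$$\langle q,y\rangle=\lim\langle q,J_FTP_Z\bar g\rangle=0,$$

and $y=0$. Finally, (e) implies (b) or (d). This proves (3.3).

Now fix $\eta$ and the corresponding $N$, and let $n\to\infty$. For $n\le i<n+N$ we have $\alpha_i=(1+o(1))\alpha_n$ and, by (3.2), $\Gamma_i\ge\Gamma_{n+N}-o(1)$. Summing (3.2) over these $i$ yields

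$$(1+\sigma N\alpha_n)\Gamma_{n+N}\le\Gamma_n+\alpha_n\sum t_i-c_0\sum\ell_i+o(\alpha_n).$$

For large $n$ the right side is at most $\Gamma_n+2N\eta\alpha_n$. This follows from (3.3) if $\sum\ell_i\le1/N$, and from $\alpha_n\to0$ otherwise.

Since $\alpha_{n+1}/\alpha_n\to1$, the series $\sum\alpha_n$ diverges along every residue class modulo $N$. Lemma 2.1, applied along each class with $\delta_n=\sigma N\alpha_n/(1+\sigma N\alpha_n)$, gives $\limsup\Gamma_n\le2\eta/\sigma$. As $\eta$ is arbitrary, $x_n\to z_0$. □

The proof shows that a counterexample must have $y\neq0$ in (3.5). The following configuration produces such a $y$.

**Definition 3.2.** Let $X$ be a four-dimensional subspace of $F$, with duality mapping $J=J_X$. Let $N\ge3$ and $\omega=e^{2\pi i/N}$. An *unbalanced polygon* in $X$ consists of a linear map $V:\mathbb C\to X$ and vectors $b,v\in X$, $b\neq0$, such that the following hold for $u_k=V\omega^k$ and $y_k=Ju_k$.

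- (P1) $\|Vw+sb\|^2\le|w|^2+s^2$ for all $w,s$, and $\|u_k\|=1$ for all $k$.
- (P2) $\langle v,y_k\rangle=1$ for all $k$.
- (P3) $J$ has a derivative $D_k$ at each $u_k$, and $D_0$ is injective on $V\mathbb C+\mathbb Rb$.
- (P4) Either $N=3$ and $\langle Vi,D_0Vi\rangle<1$ (*first kind*), or $V$ is an isometry and $\langle v,D_0Vi\rangle=0$ (*second kind*).

Indices $k$ are read modulo $N$. By (P1) and $\langle u_k,y_k\rangle=1$,

$$V^*y_k=\omega^k,\qquad\langle b,y_k\rangle=0.\tag{3.6}$$

Each $D_k$ is symmetric and positive semidefinite, being the second derivative of a convex function. Homogeneity gives $D_ku_k=y_k$.

We attach a problem to such a polygon. Let $H=\mathbb C\times\mathbb R$, $\mu>0$, $0<\theta<1$ and $\kappa=\cot(\pi/N)$. Put

$$T(w,s)=Vw+\theta sb.$$

By (P1) and (3.6), $T$ is injective and has norm one. Let $K\subset H$ be the convex cone generated by the points $(\omega^k,1)$. Define $\Lambda:X^*\to H$ by $\Lambda y=(V^*y,\langle v,y\rangle)$, and $R:X^*\to X$ by

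$$Ry=\kappa V(iV^*y)+\theta\big(\langle v,y\rangle b-\langle b,y\rangle v\big)+\theta'\Lambda^*(I-P_K)\Lambda y.\tag{3.7}$$

Here $\theta'=0$ for a polygon of the first kind, and $\theta'=\theta$ for one of the second kind.

The first two terms of (3.7) are linear and skew, and the third is monotone. Thus $R$ is monotone, Lipschitz and positively homogeneous, and

$$B=\mu^{-1}R^{-1}$$

is maximal monotone. Its graph is linear for a polygon of the first kind. Finally, put

$$G=T^*J(I-Q_\mu)T,\qquad S=I-2G,\qquad\xi_k=\big((1+i\kappa)\omega^k,1\big).$$

**Lemma 3.3.** *These objects have the following properties.*

1. *$T^{-1}(B^{-1}0)=G^{-1}0=\{0\}$. The map $G$ is continuous and positively homogeneous, and $\|Gx\|\le\|x\|$.*
2. *$S\xi_k=\xi_{k+1}$ for all $k$.*
3. *Let $\nu\to0$ with $0\ne\nu\perp\xi_k$, and put*
$$\rho_k=\limsup\frac{\|S(\xi_k+\nu)-\xi_{k+1}\|}{\|\nu\|}.$$
*Then $\rho_k\le1$ for all $k$, $\rho_0<1$, and $\langle S(\xi_k+\nu)-\xi_{k+1},\xi_{k+1}\rangle=o(\|\nu\|)$.*
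4. *If $\theta$ is small enough, then $I-hG$ is surjective for every $h\in[0,2]$.*

*Proof.* (1) By (2.3), $Gx=T^*y$, where $y$ is the unique solution of

$$J^{-1}y+Ry=Tx.\tag{3.8}$$

Pairing with $y$ gives $\|y\|^2\le\langle x,Gx\rangle$. Hence $\|y\|\le\|x\|$, and $Gx=0$ forces $y=0$ and then $x=0$. Uniqueness in (3.8) and the bound on $y$ give homogeneity and continuity of $x\mapsto y$. Also $B^{-1}0=\{R0\}=\{0\}$.

(2) By (3.6) and (P2), $\Lambda y_k=(\omega^k,1)\in K$ and $u_k+Ry_k=T\xi_k$. Hence $G\xi_k=(\omega^k,0)$. Now use $i\kappa-1=\omega(1+i\kappa)$.

(3) Let $y$ solve (3.8) for $x=\xi_k+\nu$, and put

$$\Delta y=y-y_k,\qquad\Delta u=J^{-1}y-u_k,\qquad\Delta q=Ry-Ry_k.$$

These increments tend to zero and satisfy

$$\Delta u+\Delta q=T\nu,\quad\Delta y=D_k\Delta u+o(\|\Delta u\|),\quad\Delta q=O(\|\Delta y\|),\quad\langle\Delta q,\Delta y\rangle\ge0.\tag{3.9}$$

We first show that $\Delta u=O(\|\nu\|)$. Otherwise, along a sequence, $\nu=o(\|\Delta u\|)$ and $\Delta u/\|\Delta u\|$ tends to a unit vector $u'$. Then (3.9) gives $\langle u',D_ku'\rangle\le0$, so $D_ku'=0$. Hence $\Delta y$ and $\Delta q$ are $o(\|\Delta u\|)$, contrary to the first equation in (3.9).

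Choose a sequence that realizes $\rho_k$ and along which $(\nu,\Delta u,\Delta q,\Delta y)/\|\nu\|$ converges to some $(\nu',u',q',y')$. Then $y'=D_ku'$ and $u'+q'=T\nu'$. With $g=T^*y'$ we obtain

$$\rho_k^2=\|\nu'-2g\|^2=1-4\big(\langle q',y'\rangle+\langle u',y'\rangle-\|g\|^2\big).$$

Equivalently,

$$\frac{1-\rho_k^2}{4}=\langle q',y'\rangle+\langle u'-Tg,D_k(u'-Tg)\rangle+\big(\|g\|^2-\langle Tg,D_kTg\rangle\big).\tag{3.10}$$

The function $|w|^2+\theta^2s^2-\|T(w,s)\|^2$ attains its minimum at $(\omega^k,0)$. Therefore

$$\langle T(w,s),D_kT(w,s)\rangle\le|w|^2+\theta^2s^2.\tag{3.11}$$

All three terms on the right of (3.10) are thus nonnegative, and $\rho_k\le1$.

Suppose that $\rho_0=1$, so that all three terms vanish for $k=0$. Since $\theta<1$, (3.11) shows that $g=(r+it,0)$ with $r,t\in\mathbb R$. The vanishing of the second term gives

$$y'=D_0Tg=ry_0+tD_0Vi.$$

We show that $t=0$. For a polygon of the first kind, the third term equals $t^2(1-\langle Vi,D_0Vi\rangle)$, so this is immediate.

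For a polygon of the second kind, (P4) gives $\Lambda y'=(r+it,r)$. Also

$$\langle\Delta q,\Delta y\rangle\ge\theta\operatorname{dist}(\Lambda y,K)^2,$$

so the vanishing of the first term implies $\operatorname{dist}(\Lambda y,K)=o(\|\nu\|)$ along our sequence. The cone $K$ lies in both half-spaces

$$\{(w,s):\operatorname{Re}(we^{\mp i\pi/N})\le s\cos(\pi/N)\},$$

and both boundaries contain $\Lambda y_0=(1,1)$. Hence $\Lambda y'$ lies in both half-spaces. This means $\pm t\sin(\pi/N)\le0$, so again $t=0$.

Thus $y'=ry_0$. As $R$ is Lipschitz and positively homogeneous, $q'=rRy_0$. It follows that

$$T(\nu'-r\xi_0)=u'-ru_0\in\ker D_0.$$

By (P3), $\nu'=r\xi_0$. This is impossible for a unit vector orthogonal to $\xi_0$. Hence $\rho_0<1$.

For the last assertion of (3), observe that

$$\|x\|^2-\|Sx\|^2=4\theta'\operatorname{dist}(\Lambda y,K)^2+4(\|y\|^2-\|T^*y\|^2).$$

The right side is a nonnegative differentiable function of $y$ that vanishes at $y_k$. It is therefore $o(\|\Delta y\|)$, and hence $o(\|\nu\|)$. The left side equals $-2\langle Sx-\xi_{k+1},\xi_{k+1}\rangle+O(\|\nu\|^2)$.

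(4) We verify the hypothesis of Lemma 2.3. Suppose that it fails for a sequence $\theta\to0$. Then (3.8) gives unit vectors $y$ and numbers $h\in[0,2]$ with $J^{-1}y+Ry=hTT^*y$. Passing to a limit, we obtain a unit vector $y$ and $h\in[0,2]$ such that

$$J^{-1}y=V\zeta,\qquad\zeta=(h-i\kappa)g,\qquad g=V^*y.$$

Pairing with $y$ gives $h|g|^2=1$. Hence $h\ge1$ and $|\zeta|^2=h+\kappa^2/h>1$, whereas $\|V\zeta\|=1$. This is impossible if $V$ is an isometry.

For a polygon of the first kind, $\kappa^2=1/3$, and (3.6) gives

$$1=\|V\zeta\|\ge\max_k|\langle\zeta,\omega^k\rangle|\ge\tfrac{\sqrt3}{2}|\zeta|.$$

So $h+1/(3h)\le4/3$, which forces $h=1$. Then $\langle Vg,y\rangle=1$ and $\|Vg\|\le1$. Strict convexity gives $Vg=J^{-1}y=V\zeta$. Thus $g=(1-i\kappa)g$, which is absurd. □

We now show that the viscosity term sustains the cycle $\{\xi_k\}$.

**Theorem 3.4.** *Suppose that a subspace of $F$ contains an unbalanced polygon, and let $\mu>0$. Then there are a linear operator $T:\mathbb R^3\to F$ of norm one, a maximal monotone operator $B$, a constant map $f$ and a number $c>0$ with the following properties, where $A=0$.*

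*The solution set is $\Omega=\{0\}$. For all parameters satisfying (1.3), $\mu_n\equiv\mu$ and $M:=\sup_n\varepsilon_n/\alpha_n<\infty$, there is a nonempty open set of initial points for which (1.2) diverges and*

$$\liminf_{n\to\infty}\|x_n\|\ge\frac{c}{36(1+M)}.$$

*If the polygon is of the first kind, the graph of $B$ is linear.*

*Proof.* By Lemma 2.2 we may work in $X$. Use the construction above, with $\theta$ as in Lemma 3.3(4). Let $f\equiv e=(0,1)$ and $c=(2+\kappa^2)^{-1/2}$. Then each $c\xi_k$ is a unit vector and $\langle e,c\xi_k\rangle=c$.

Choose $N$-periodic weights with

$$2>\sigma_1>\sigma_2>\dots>\sigma_N=\sigma_0=1,\qquad\sigma_1\rho_0<1.$$

There is then $\rho\in(0,1)$ such that $\sigma_{k+1}\rho_k<\rho\sigma_k$ for all $k$. Define

$$t_k(x)=c\langle x,\xi_k\rangle,\qquad d_k(x)=\sigma_k\operatorname{dist}(x,\mathbb R\xi_k),\qquad W_k=t_k-\tfrac c4d_k.$$

The function $d_k$ is a seminorm, and $W_k$ is superadditive and positively homogeneous. Moreover,

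$$d_k(x)\le2\|x\|,\qquad-2\|x\|\le W_k(x)\le\|x\|,\qquad W_k(e)\ge c/2.\tag{3.12}$$

By Lemma 3.3(3) and homogeneity, there is $\eta\in(0,1]$ such that $d_k(x)\le\eta t_k(x)$ implies

$$d_{k+1}(Sx)\le\rho d_k(x),\qquad t_{k+1}(Sx)\ge t_k(x)-\tfrac c4(1-\rho)d_k(x).\tag{3.13}$$

In particular, $W_{k+1}(Sx)\ge W_k(x)$ for such $x$.

Put $C=3(1+M)$ and $r=c/(12C)$, and consider the sets

$$\mathcal U_k=\{x:W_k(x)\ge r,\ d_k(x)\le\eta W_k(x)\}.$$

On $\mathcal U_k$, the estimates (3.13) apply and $\|x\|\le3W_k(x)$. We claim that, for all sufficiently large $n$,

$$x_n\in\mathcal U_n\quad\Longrightarrow\quad x_{n+1}\in\mathcal U_{n+1}.\tag{3.14}$$

The iteration can be written as

$$x_{n+1}=Sx_n+\alpha_ne+E_n,\qquad E_n=-\alpha_nx_n+(2-\gamma_n\lambda_n)Gx_n.$$

By (2.5), $\|E_n\|\le C\alpha_n\|x_n\|$. Let $x_n\in\mathcal U_n$ and write $W=W_n(x_n)$. From (3.12) and (3.13),

$$W_{n+1}(x_{n+1})\ge W+\tfrac c2\alpha_n-6C\alpha_nW=(1-6C\alpha_n)W+6C\alpha_nr.$$

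This is at least $r$ once $6C\alpha_n\le1$. Similarly,

$$d_{n+1}(x_{n+1})\le\rho\eta W+2\alpha_n+6C\alpha_nW\le\big(\rho\eta+(2/r+6C)\alpha_n\big)W.$$

For small $\alpha_n$ the last expression is at most $\eta(1-6C\alpha_n)W\le\eta W_{n+1}(x_{n+1})$. Thus (3.14) holds for $n\ge n_0$, where $n_0$ does not depend on $x_1$.

Each step of the iteration also has the form

$$x\mapsto\alpha_ne+(1-\alpha_n)(I-h_nG)x,\qquad h_n=\frac{\gamma_n\lambda_n}{1-\alpha_n}\in(0,2].$$

By Lemma 3.3(4), the map $x_1\mapsto x_{n_0}$ is continuous and surjective. The interior of $\mathcal U_{n_0}$ contains $2rc\,\xi_{n_0}$, so its preimage is a nonempty open set. For $x_1$ in this set, $\|x_n\|\ge r$ for all $n\ge n_0$.

If such a sequence converged, its limit would be a fixed point of $S$. By Lemma 3.3(1) the limit would be $0$, which is impossible. □

Section 4 provides unbalanced polygons in the spaces of the next theorem. We say that a choice of parameters is *valid for $F$* if (1.2) converges strongly to $z_0$ for all $H,A,B,f,x_1$ and all $T:H\to F$ of norm one with $\Omega\ne\varnothing$.

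**Theorem 3.5.** *Assume (1.3), $\mu_n\equiv\mu$, $\alpha_{n+1}/\alpha_n\to1$ and $\varepsilon_n/\alpha_n\to L\in[0,\infty]$.*

1. *Let $1<p<\infty$ and $m\in\mathbb N\cup\{\infty\}$. The parameters are valid for $\ell_p^m$ if and only if $L=\infty$, or $p=2$, or $m\le3$.*
2. *Let $E\neq\{0\}$ be uniformly convex and smooth. The parameters are valid for $L_2([0,1];E)$ if and only if $L=\infty$ or $E$ is a Hilbert space.*

*Proof.* The space in (2) is uniformly convex by Day's theorem [6], and it is smooth by dominated convergence. Sufficiency follows from Theorem 3.1. Necessity follows from Theorem 3.4, using Examples 4.1 and 4.2 for (1) and Example 4.3 for (2). □

By Theorem 3.1(d) and (e), neither the dimension three of the domain nor the dimension four of the target can be lowered. The counterexamples also apply to every uniformly convex and smooth space that contains an isometric copy of $\ell_p^4$ with $p\neq2$, such as $L_p[0,1]$.

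## 4. Examples

In this section we construct the polygons used above. At a unit vector $u\in\ell_p^4$ we have $Ju=(|u^j|^{p-2}u^j)_j$. The norm is $C^2$ near $u$ if $p>2$ or if no coordinate of $u$ vanishes. In the latter case the Cauchy–Schwarz inequality gives

$$\langle h,J'(u)h\rangle=(p-1)\sum_j|u^j|^{p-2}(h^j)^2-(p-2)\langle h,Ju\rangle^2\ge\min\{1,p-1\}\sum_j|u^j|^{p-2}(h^j)^2.\tag{4.1}$$

In particular, $J'(u)$ is then injective.

**Example 4.1** ($\ell_p^4$ with $1<p<2$ or $p\ge4$). Let $N=3$ and $a_j(w)=\operatorname{Re}(w\omega^{-j})$. With $\varphi$ as in Lemma 2.5, put

$$Vw=\varphi(0)^{-1/p}\big(a_0(w),\,a_1(w),\,2^{-1/p}a_2(w),\,2^{-1/p}a_2(w)\big),\qquad b=\delta(0,0,1,-1).$$

Then $\|Ve^{it}\|^p=\varphi(t)/\varphi(0)\le1$, with equality when $e^{it}=\omega^k$. No coordinate of any $u_k$ vanishes, so (P3) holds. Clearly $\langle b,y_k\rangle=0$.

For $v_0=(1,1,2^{-1/p},2^{-1/p})$ we have

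$$\langle v_0,y_k\rangle=\varphi(0)^{-(p-1)/p}(1-2^{2-p})\ne0,$$

independently of $k$. Hence a multiple $v$ of $v_0$ satisfies (P2).

If $p\ne4$, Lemmas 2.4 and 2.5 give (P1) for small $\delta>0$. Moreover,

$$\langle Vi,D_0Vi\rangle-1=\frac{d^2}{dt^2}\Big|_{t=0}\frac12\|Ve^{it}\|^2<0.\tag{4.2}$$

The polygon is therefore of the first kind.

If $p=4$, then $V$ is an isometry. For an absolute constant $C$ and small $\delta$,

$$\|Vw+sb\|^4=|w|^4+C\delta^2a_2(w)^2s^2+2\delta^4s^4\le(|w|^2+s^2)^2.$$

This is (P1). Since $\sum_ja_j(e^{it})^3=\frac34\cos3t$, we have $\langle v,JVe^{it}\rangle=\cos3t$. Differentiation at $t=0$ gives $\langle v,D_0Vi\rangle=0$. The polygon is of the second kind.

**Example 4.2** ($\ell_p^4$ with $2<p<4$). In this range the maximum points in Lemma 2.5 give triangles whose dual vectors sum to zero, so we perturb them. Let $N=3$, $\tau_k=2\pi k/3$, $\psi(t)=|\sin t|^p$ and $a=(\sqrt3/2)^p$. Consider the $\pi$-periodic function

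$$\Psi(t)=\sum_{j=0}^2c_j\psi(t-\phi_j)+\delta|\cos t|^p.$$

For $c_j=1$, $\phi_j=\tau_j$ and $\delta=0$, it equals $\varphi(t-\pi/2)$. By Lemma 2.5, its maximum $2a$ is then attained exactly on $\frac\pi3\mathbb Z$, with negative second derivative.

For small $\delta$ we solve the six equations

$$\Psi(\tau_k)=2a,\qquad\Psi'(\tau_k)=0\qquad(k=0,1,2)\tag{4.3}$$

for the six unknowns $c_j,\phi_j$. Since $\psi$ is $C^2$, the system is $C^1$. Its Jacobian at the unperturbed point is

$$\begin{pmatrix}M_0&-M_1\\M_1&-M_2\end{pmatrix},\qquad M_l=\big(\psi^{(l)}(\tau_k-\tau_j)\big)_{k,j}.$$

The functions $\psi,\psi',\psi''$ vanish at $0$, and at $\pm2\pi/3$ they take the values $a$, $\mp pa/\sqrt3$ and $p(p-4)a/3$. The circulant matrices $M_0,M_1,M_2$ thus have the joint eigenvalues

$$\big(2a,\ 0,\ \tfrac23p(p-4)a\big)\qquad\text{and}\qquad\big(-a,\ \pm ipa,\ -\tfrac13p(p-4)a\big).$$

The corresponding $2\times2$ determinants are $-\frac43p(p-4)a^2$ and $-\frac43p(p-1)a^2$. Neither vanishes, so the implicit function theorem solves (4.3).

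Fix a small $\delta>0$. The resulting $\Psi$ is $C^2$-close to the unperturbed function. By (4.3), its maximum is still $2a$, attained exactly on $\frac\pi3\mathbb Z$ and with negative second derivative. Define the linear map $V$ by

$$Ve^{it}=(2a)^{-1/p}\big(c_0^{1/p}\sin(t-\phi_0),\ c_1^{1/p}\sin(t-\phi_1),\ c_2^{1/p}\sin(t-\phi_2),\ \delta^{1/p}\cos t\big),$$

with coordinates numbered $0,1,2,3$. Then $\|V\|=\|u_k\|=1$, and hence $V^*y_k=\omega^k$.

Put $y=y_0+y_1+y_2$. Its last coordinate is a nonzero multiple of $1-2^{2-p}$, so $y\ne0$. Applying $V^*$ shows that any linear relation among the $y_k$ has equal coefficients. The $y_k$ are therefore linearly independent.

We can thus choose $v$ satisfying (P2), and $b\ne0$ annihilated by all $y_k$. After scaling $b$, Lemma 2.4 gives (P1).

Since $V^*y=0$, the vector $y$ is not a multiple of the last unit vector. Hence its $j$-th coordinate is nonzero for some $j\le2$. If the $j$-th coordinate of $u_j$ vanished, the $j$-th coordinates of the other two vertices would be opposite, and that of $y$ would vanish. So the $j$-th coordinate of $u_j$ is nonzero. Its other coordinates are nonzero for small $\delta>0$.

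Replacing $V$ by $w\mapsto V(\omega^jw)$, we may assume that $u_0$ has no zero coordinate. Now (4.1) gives (P3), and (4.2) shows that the polygon is of the first kind.

**Example 4.3** ($L_2([0,1];E)$). Let $E$ be uniformly convex and smooth, but not a Hilbert space. By the Jordan–von Neumann theorem, $E$ has a non-Euclidean plane. Identify this plane with $\mathbb C$ and write

$$\|z\|_E^2=|z|^2h(\arg z).$$

The function $h$ is $C^1$ and $\pi$-periodic. We scale the identification so that its mean is one. Since $\|z\|_E^2$ is not a quadratic form, some Fourier coefficient $\hat h(m)$ with $m\ge4$ is nonzero. Put $N=m+1$.

The gradient of $\frac12\|z\|_E^2$ at $e^{it}$ is

$$j(t)=e^{it}\big(h(t)+\tfrac i2h'(t)\big),$$

and its $N$-th Fourier coefficient is $j_N=(1-m/2)\hat h(m)\ne0$. In the $E$-valued $L_2$-space over the circle with normalized measure, define

$$(Vw)(t)=we^{it},\qquad v(t)=v_0e^{iNt},\qquad\text{where }\overline{v_0}\,j_N=1.$$

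Let $X=(V\mathbb C+\mathbb Rv)\oplus_2\mathbb Rb$ with $\|b\|=1$. Using the two halves of $[0,1]$, we embed $X$ isometrically in $L_2([0,1];E)$.

The map $V$ is an isometry, and the inequality in (P1) is an equality. Also

$$\langle v,JVe^{i\phi}\rangle=\frac1{2\pi}\int_0^{2\pi}\operatorname{Re}\big(\overline{v(t)}\,j(t+\phi)\big)\,dt=\cos N\phi,\tag{4.4}$$

which gives (P2).

The norm of $X$ is $C^\infty$ near each $u_k$, although the norm of $E$ need not be twice differentiable. Indeed, for $(w,s)$ near $(\omega^k,0)$, the argument of $z(t)=we^{it}+sv(t)$ is a diffeomorphism of the circle that depends smoothly on $(w,s)$. Taking it as the variable of integration, we obtain

$$\|Vw+sv\|^2=\int_0^{2\pi}h(\phi)\,\Theta(\phi,w,s)\,d\phi$$

with $\Theta$ of class $C^\infty$. We may therefore differentiate under the integral sign.

The quadratic form of $D_0$ on $V\mathbb C+\mathbb Rb$ is $|w|^2+s^2$, so (P3) holds. Differentiating (4.4) at $\phi=0$ gives $\langle v,D_0Vi\rangle=0$. The polygon is of the second kind.

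**Remark 4.4.** At the critical pair itself, where $\varepsilon_n\equiv0$, the sequences in the proof of Theorem 3.4 approach an explicit cycle. Write $t_n=t_n(x_n)$ and $d_n=d_n(x_n)$. Now $x_{n+1}=\alpha_ne+(1-\alpha_n)Sx_n$, so for $n\ge n_0$,

$$d_{n+1}\le(1-\alpha_n)\rho d_n+2\alpha_n.$$

Hence $d_n\to0$, while $t_n\ge r$. Fix $\tau>0$. By Lemma 3.3(3), $|t_{n+1}(Sx_n)-t_n|\le\tau(1-\rho)d_n$ for large $n$. Thus $s_n=|t_n-c|+\tau d_n$ eventually satisfies

$$s_{n+1}\le(1-\alpha_n)s_n+2\tau\alpha_n.$$

Since $\tau$ is arbitrary, Lemma 2.1 gives $t_n\to c$, that is, $x_n-c^2\xi_n\to0$. In $\ell_p^4$, for every $p\neq2$, this reads

$$x_n-\tfrac37\Big(\big(1+\tfrac{i}{\sqrt3}\big)e^{2\pi in/3},\,1\Big)\longrightarrow0.$$

The iterates settle on an equilateral triangle, although the only solution is the origin.

**Remark 4.5.** We have not classified all targets of dimension at least four. Theorem 3.4 does not cover sequences for which $\varepsilon_n/\alpha_n$ is unbounded without tending to infinity. Its initial points are chosen freely, as Theorem 1.1 permits, and we do not claim that they can be taken equal to the anchor.
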